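# A Counting Proof of the Mistake Bound for Online Label Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online label ranking, a learner repeatedly orders a set of labels and errs whenever a relevant label fails to beat an irrelevant one. Shalev-Shwartz and Singer proved a common mistake bound for three updates, with a general complexity function, by deriving and ascending a Lagrange dual. We prove the same bound, with the same constant and no added assumptions, by summing one table by rows and by columns and estimating one function of a single variable. The proof uses no theorem of convex duality. It applies unchanged to the compact form of the third update, which originally required a second primal problem and a second dual. An explicit formula shows that the two forms of that update coincide.

## 1 Introduction and Problem Setting

A label ranker receives an instance and sorts a fixed list of labels so that the relevant ones come first. A news service, for example, may sort topics for each incoming article and then learn which topics an editor chose. Online methods for this task include extensions of the Perceptron [3] and passive-aggressive algorithms [2]. Building on their primal-dual method [9], Shalev-Shwartz and Singer [11] gave a framework with an arbitrary complexity function. Their main result is that three updates of increasing strength obey one relative mistake bound.

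Their proof derives a Lagrange dual with a variable for each pair of labels, invokes weak duality, and bounds the increase of the dual objective. The third update is implemented with one variable per label. To justify this form they add thresholds to the primal problem, prove that the two primal problems are equivalent, and dualize again.

Two later lines of work are close to ours. Kakade, Shalev-Shwartz and Tewari [5] and Orabona, Crammer and Cesa-Bianchi [12, Lemma 1] give short potential arguments, which suit the first update. They expand the potential at the step actually taken. An optimized step can be so long that this expansion certifies no progress, so the other two updates are not directly covered. Chen and Orabona [1, Theorem 3.1] do treat optimized steps. They use a regret identity for follow-the-regularized-leader, the conjugate of the loss, and the equality case of the Fenchel–Young inequality. Matching their steps with those of [11] also calls for the conjugate of the ranking loss, which is computed in [6, Proposition 5].

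Our contribution is a proof for all the updates that needs none of these constructions. We record a step by one coefficient per label and use only the signs and the total mass of these coefficients. The optimized updates, in either form, then cost no more than the first one.

The ingredients are classical. Bounding one inner product from both sides is Novikoff's method [7], extended to general potentials in [4, 5]. Comparing an optimized step with a fixed one comes from [9, 11]. For the first update alone, our argument is essentially the known potential proof. The simplification concerns the theorem as a whole.

We now fix the setting. The labels are $1,\dots,k$. On trial $t=1,\dots,m$ the learner holds vectors $\omega^t_1,\dots,\omega^t_k\in\mathbb R^n$, receives $x^t\in\mathbb R^n$, and gives label $y$ the score $\langle\omega^t_y,x^t\rangle$. The set $Y^t$ of relevant labels is then revealed. Let $E^t$ be the set of pairs $(r,s)$ with $r\in Y^t$ and $s\notin Y^t$. The trial is a *mistake* if $\langle\omega^t_r-\omega^t_s,x^t\rangle\le0$ for some $(r,s)\in E^t$, and $M$ is the number of mistakes. Trials with $E^t=\emptyset$ involve no mistake, loss or update, so we discard them.

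Fix $\gamma,C>0$, a set $\Omega\subseteq\mathbb R^n$, and a complexity function $F:\Omega\to\mathbb R$ with $\inf F=0$. A competitor $u=(u_1,\dots,u_k)\in\Omega^k$ has hinge loss

$$\ell_t(u)=\max_{(r,s)\in E^t}\big[\gamma-\langle u_r-u_s,x^t\rangle\big]_+ ,\tag{1}$$

where $[z]_+=\max\{z,0\}$. An algorithm is *$(\lambda,C)$-competitive* if every $u\in\Omega^k$ satisfies

$$\lambda M\le\sum_{y=1}^kF(u_y)+C\sum_{t=1}^m\ell_t(u).\tag{2}$$

The algorithms are defined through the function

$$G(\theta)=\sup_{\omega\in\Omega}\big(\langle\omega,\theta\rangle-F(\omega)\big),\tag{3}$$

for which $G(0)=0$. As in [11], we assume that $G$ is twice differentiable on $\mathbb R^n$ and that, on each mistaken trial,

$$\langle x^t,\nabla^2G(\theta)\,x^t\rangle\le\tfrac12\quad\text{for all }\theta.\tag{4}$$

We prove Eq. (2) with $\lambda=\gamma C-C^2/2$.

## 2 Online Learning by Double Counting

A *step* for trial $t$ is a vector $\alpha\in\mathbb R^k$ that is nonnegative on $Y^t$, is nonpositive off $Y^t$, sums to zero, and has *mass* $\sum_{r\in Y^t}\alpha_r\le C$. Let $A^t$ be the set of these steps. Each algorithm below starts from $\theta^1_y=0$, chooses a step $\alpha^t\in A^t$ after seeing $Y^t$, and uses

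$$\omega^t_y=\nabla G(\theta^t_y),\qquad\theta^{t+1}_y=\theta^t_y+\alpha^t_y\,x^t.\tag{5}$$

The quantity that the optimized updates maximize is the *gain*

$$\Delta_t(\alpha)=\gamma\sum_{r\in Y^t}\alpha_r-\sum_{y=1}^k\big(G(\theta^t_y+\alpha_yx^t)-G(\theta^t_y)\big).\tag{6}$$

Fix a competitor $u$ and write $a_t$ for the mass of $\alpha^t$. Consider the $m\times k$ table with entries $\alpha^t_y\langle u_y,x^t\rangle$.

In row $t$, the coefficients of the relevant labels total $a_t$ and the others total $-a_t$. Their signs, Eq. (1) and $0\le a_t\le C$ give

$$\sum_y\alpha^t_y\langle u_y,x^t\rangle\ \ge\ a_t\Big(\min_{r\in Y^t}\langle u_r,x^t\rangle-\max_{s\notin Y^t}\langle u_s,x^t\rangle\Big)\ \ge\ a_t\big(\gamma-\ell_t(u)\big)\ \ge\ \gamma a_t-C\ell_t(u).\tag{7}$$

In column $y$, Eqs. (5) and (3) give

$$\sum_t\alpha^t_y\langle u_y,x^t\rangle=\langle u_y,\theta^{m+1}_y\rangle\ \le\ F(u_y)+G(\theta^{m+1}_y).\tag{8}$$

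The rows and the columns have the same total, and the $G$ terms in Eq. (6) telescope from $G(0)=0$. Hence

$$\sum_t\Delta_t(\alpha^t)=\gamma\sum_ta_t-\sum_yG(\theta^{m+1}_y)\ \le\ \sum_yF(u_y)+C\sum_t\ell_t(u).\tag{9}$$

This is the inequality that [11] obtains from weak duality. It remains to show that each mistake gains at least $\lambda$ and that every other trial gains at least zero.

## 3 The Three Online Updates

In [11], trial $t$ has variables $\tau_{r,s}\ge0$ for $(r,s)\in E^t$, with sum at most $C$. Call this set $S^t$. A choice $\tau\in S^t$ moves the vectors $\theta_y$ by the step

$$\alpha(\tau)=\sum_{(r,s)\in E^t}\tau_{r,s}\,(e_r-e_s),\tag{10}$$

where $e_1,\dots,e_k$ is the standard basis of $\mathbb R^k$. This step lies in $A^t$ and has mass $\sum\tau_{r,s}$.

The objective in [11, Eq. (5)] is $\gamma$ times the sum of all variables, minus $\sum_yG(\theta_y)$. Raising the variables of trial $t$ from zero to $\tau$ therefore changes it by exactly $\Delta_t(\alpha(\tau))$. Let $(r',s')\in E^t$ minimize $\langle\omega^t_r-\omega^t_s,x^t\rangle$, and put $d^t=e_{r'}-e_{s'}$. The updates of [11, Eqs. (8)–(10)] then read as follows.

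**Update I: a fixed step on one pair.** Take $\alpha^t=Cd^t$ after a mistake, and $\alpha^t=0$ otherwise.

**Update II: the best step on one pair.** Take $\alpha^t=cd^t$, where $c\in[0,C]$ maximizes $\Delta_t(cd^t)$.

**Update III: the best step on all pairs.** Take $\alpha^t=\alpha(\tau)$, where $\tau\in S^t$ maximizes $\Delta_t(\alpha(\tau))$.

The maxima exist by compactness, and ties may be broken arbitrarily.

**Lemma 1** *If trial $t$ is a mistake, then $\Delta_t(cd^t)\ge\gamma c-c^2/2$ for all $c\in[0,C]$.*

Appendix A proves this by differentiating twice in $c$. The main result of [11] follows.

**Theorem 1** *Under assumption (4), Updates I, II and III are $(\lambda,C)$-competitive with $\lambda=\gamma C-C^2/2$. So is any rule that chooses a step in $A^t$ gaining at least as much as Update I would from the same state.*

**Proof** The step of Update I gains zero on a correct trial and, by Lemma 1, at least $\lambda$ on a mistake. Any rule as in the statement therefore has $\sum_t\Delta_t(\alpha^t)\ge\lambda M$, and Eq. (9) gives Eq. (2). Updates II and III are such rules, since they maximize the gain over sets containing $0$ and $Cd^t$. ∎

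## 4 The Compact Implementation

Update III can have on the order of $k^2$ variables. The implementation in [11, Eq. (11)] instead solves a problem in $k$ variables which, up to an additive constant, is

$$\max_{\alpha\in A^t}\ \Delta_t(\alpha).\tag{11}$$

Since $A^t$ contains $0$ and $Cd^t$, Theorem 1 already covers this algorithm. Its mistake bound needs no comparison with the pairwise problem.

That the two problems are equivalent is a further result of [11], going back to [8] for the squared norm. It follows from the next lemma, which is proved in Appendix B.

**Lemma 2** *The map $\tau\mapsto\alpha(\tau)$ sends $S^t$ onto $A^t$.*

Thus Update III and Eq. (11) maximize the same function over the same set of steps. They have the same optimal value and the same possible next states.

## 5 A Tight Example

Put $c=\min\{C,\gamma\}$ and $\lambda^\star=\gamma c-c^2/2$. Updates II and III also have the step $cd^t$ available. Lemma 1 and Eq. (9) therefore make them $(\lambda^\star,C)$-competitive. This improves on Theorem 1 when $C>\gamma$, and the constant stays positive when $C\ge2\gamma$. Such a truncation is familiar from binary classification [2, 10].

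To see that $\lambda^\star$ is optimal, take $k=2$, $\Omega=\mathbb R^m$ and $F=G=\frac12\|\cdot\|^2$. Let $x^1,\dots,x^m$ be orthogonal with $\|x^t\|^2=\frac12$, and let every $Y^t=\{1\}$. Then Eq. (4) holds. The learner's vectors lie in the span of the earlier instances, so both scores are zero on every trial and $M=m$.

The competitor $u_1=-u_2=c\sum_tx^t$ has total complexity $mc^2/2$ and loss $\gamma-c$ on each trial. Since $C(\gamma-c)=c(\gamma-c)$, the right side of Eq. (2) equals

$$m\big(c^2/2+c(\gamma-c)\big)=\lambda^\star M.$$

Hence $\lambda^\star$ is the best constant for Updates II and III for all $C$ and $\gamma$. When $C\le\gamma$, it equals the constant of Theorem 1 and is also best for Update I.

## A Proof of Lemma 1

This is the second-order estimate of [11, Lemma 1], carried out in one variable.

**Proof** Let

$$h(c)=\Delta_t(cd^t)=\gamma c-G(\theta^t_{r'}+cx^t)-G(\theta^t_{s'}-cx^t)+G(\theta^t_{r'})+G(\theta^t_{s'}).$$

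The trial is a mistake, so $h'(0)=\gamma-\langle\omega^t_{r'}-\omega^t_{s'},x^t\rangle\ge\gamma$. By Eq. (4), $h''\ge-\frac12-\frac12=-1$. Hence $h'(c)\ge\gamma-c$ for $c\ge0$, and integrating from $h(0)=0$ gives $h(c)\ge\gamma c-c^2/2$. ∎

## B Proof of Lemma 2

We use the standard product construction of a table with prescribed row and column sums.

**Proof** Section 3 showed that the map takes values in $A^t$. Let $\alpha\in A^t$ have mass $a$. If $a=0$, then $\alpha=0$ and we take $\tau=0$. Otherwise put

$$\tau_{r,s}=-\frac{\alpha_r\alpha_s}{a}\ \ge 0\qquad\text{for }(r,s)\in E^t.$$

Since $\sum_{r\in Y^t}\alpha_r=a=-\sum_{s\notin Y^t}\alpha_s$, we have $\sum_s\tau_{r,s}=\alpha_r$ and $\sum_r\tau_{r,s}=-\alpha_s$, and the total of $\tau$ is $a\le C$. Thus $\tau\in S^t$ and $\alpha(\tau)=\alpha$. ∎
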